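# Penalized SAM: When Soft Constraints Recover Riemannian Sharpness-Aware Minimization, and When They Run Uphill

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint can be combined with Sharpness-Aware Minimization (SAM) in two ways: by working on the constraint manifold, as Riemannian SAM (RSAM) does, or by running ordinary SAM with a penalty of weight $\lambda$. We ask whether the second method turns into the first as $\lambda\to\infty$, with the radius $\rho$ small and fixed. With full batches it does, at rate $O(1/\lambda)$, while the step size $\eta$ keeps $\eta\lambda^2\rho/2$ below the Riemannian gradient norm by a fixed margin. The limit is RSAM with the orthographic retraction. Past this threshold, the curvature of the manifold produces an explicit velocity of order $\lambda\rho^3$, which points uphill for the squared-distance penalty. On the sphere with this penalty, full-batch SAM increases every scale-invariant loss for step sizes ranging from order $\lambda^{-2}$ to order $\rho^2/\lambda$. With mini-batches, a velocity of order $\lambda\rho^2$ persists at arbitrarily small step sizes. For the usual orthogonality penalty, noise that RSAM cannot detect then turns descent into ascent.

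## 1 Introduction

Orthogonality of a weight matrix is often encouraged by adding a multiple of $\|\mathbf W^\top\mathbf W-\mathbf I\|_F^2$ to the loss. For gradient flow, a large penalty approximates the Riemannian gradient flow on the Stiefel manifold. One might expect the same of SAM (Foret et al., 2021).

Truong et al. (2023), who introduced RSAM, test this in their Section 5.3.3. They compare RSAM with penalized SAM at several penalty weights, and find that small weights lose orthogonality while large weights give a worse loss. Their experiment suggests a question that, to our knowledge, has not been studied: *is RSAM the limit of penalized SAM as the penalty becomes stiff?*

The difficulty is that SAM evaluates the penalty gradient at distance $\rho$ from the iterate. That gradient has size up to $\lambda\rho$, and on a curved manifold it is not normal at the iterate. Its tangential part can exceed the gradient of the loss by an unbounded factor, so the answer depends on whether it cancels over time. Our contributions are the following.

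- We prove convergence to an RSAM flow below a step-size threshold, on every compact submanifold, and identify the retraction and transport that the penalty selects (Theorem 1).
- We compute the motion above the threshold (Theorems 2 and 3). This shows that the threshold is sharp, and that deterministic SAM in a curved valley can perform gradient ascent.
- We compute the motion with mini-batches, where reducing the step size does not restore RSAM (Theorem 4).

## 2 Related Works

### 2.1 Sharpness-Aware Minimization

Bartlett et al. (2023) and Wen et al. (2023) showed that SAM on a quadratic settles into an oscillation along the top eigenvector. The two-cycle in our Theorem 3 is theirs. Wen et al. also derived a sharpness-reducing flow along a manifold of minimizers as $\eta,\rho\to0$. In that setting the loss is constant along the manifold, so the forces found here, which involve its slope, are absent.

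The closest result is due to Long & Bartlett (2024). For a convex quadratic with top eigenvalue $\lambda$ and gradient norm $\gamma$, they show that one SAM step is guaranteed to descend when $\eta\rho\lambda^2+\eta\lambda\gamma<2\gamma$. Our threshold is the large-$\lambda$ form of theirs. What we add is the trajectory on each side of it, for nonquadratic losses and curved valleys.

SAM is also known to miss optima (Si & Yun, 2023) and to be attracted by nearby saddles (Compagnoni et al., 2023). The ascent proved here occurs at arbitrarily small $\rho$, and can carry the iterate from near the minimum to the maximum.

### 2.2 Learning on Manifolds

Riemannian versions of SAM were proposed by Truong et al. (2023) and Yun & Yang (2023). The orthographic retraction is studied by Absil & Malick (2012). Ablin et al. (2023) discuss the poor conditioning of orthogonality penalties.

In mechanics, it is classical that oscillations across a stiff potential can leave a force along the constraint (Rubin & Ungar, 1957; Takens, 1980). We borrow this viewpoint, along with the standard averaging device of removing oscillating terms by a corrector. Berthier (2026) uses the scaling of our Theorem 3 in a formal analysis of gradient descent in a straight valley.

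## 3 The Stiff Limit of Penalized SAM

### 3.1 Formulations and Notations

Let $\mathcal M\subset\mathbb R^k$ be a compact smooth submanifold without boundary, of positive dimension and codimension, with reach $r_{\mathcal M}$. All functions are smooth on the open tube of radius $r_{\mathcal M}$, where $\pi$ denotes the nearest-point projection. Write $\mathcal T_z,\mathcal N_z$ for the tangent and normal spaces, and $\Pi_z,\Pi_z^\perp$ for their projectors.

The shape operator of a normal vector $w$ is defined from the second fundamental form by $\langle S_wv,v'\rangle=\langle \mathrm{II}(v,v'),w\rangle$. We use the standard facts (see Leobacher & Steinicke, 2021)

$$\|S_w\|\le |w|/r_{\mathcal M},\qquad D\pi(z+w)=(I-S_w)^{-1}\Pi_z,\qquad \nabla\tfrac12\mathrm{dist}(\theta,\mathcal M)^2=\theta-\pi(\theta).\tag{1}$$

A *penalty* is a function $P=\frac12\mathrm{dist}^2+Q$ with $Q=O(\mathrm{dist}^3)$. We put $K_z=\nabla^3Q(z)$. The orthogonality penalty has this form (Section 4). *Penalized SAM* is SAM applied to $F=\mathcal L+\lambda P$:

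$$\theta_t^*=\theta_t+\rho\frac{\nabla F(\theta_t)}{|\nabla F(\theta_t)|},\qquad \theta_{t+1}=\theta_t-\eta\nabla F(\theta_t^*).\tag{2}$$

Decompose $\theta_t=z_t+y_t$ with $z_t=\pi(\theta_t)$, and set

$$g(z)=\Pi_z\nabla\mathcal L(z),\quad \gamma=|g|,\quad e=\frac g\gamma,\quad b_t=\lambda y_t+\Pi^\perp_{z_t}\nabla\mathcal L(z_t),\quad \tau=\frac{\eta\lambda^2\rho}{2}.$$

Thus $g$ is the Riemannian gradient, and $b_t$ is the leading normal part of $\nabla F(\theta_t)$.

Near $z$, the manifold is the graph of a map $\varphi_z:\mathcal T_z\to\mathcal N_z$. The *orthographic retraction* is $R_z(v)=z+v+\varphi_z(v)$.

Constants in $O(\cdot)$ may depend on the data fixed in a statement, but not on $\rho,\eta,\lambda$ or the number of steps. Constants in $O_\rho(\cdot)$ may also depend on $\rho$. "Small $\rho$ and large $\lambda$" means $\rho\le\rho_0$ and $\lambda\ge\lambda_0(\rho)$.

### 3.2 Theory Development

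All proofs are in Appendix A.1.

**Small steps.** Where $g\ne0$, let $\ell(z)=\rho+O(\rho^3)$ solve $|R_z(\ell e)-z|=\rho$, and define

$$V(z)=-\nabla(\mathcal L\circ R_z)(\ell e).$$

This is an RSAM direction: ascend by the retraction, take the gradient there, and bring it back by the adjoint of $DR_z$.

**Theorem 1.** *Fix $\delta\in(0,1)$ and $\rho\le\rho_0(\mathcal M,P,\delta)$. Let $\bar z$ solve $\dot{\bar z}=V(\bar z)$ on $[0,\bar T]$, with $\gamma_0=\min\gamma(\bar z)>0$. Suppose that $z_0=\bar z(0)$, $|b_0|\le\gamma(z_0)/\delta$ and*

$$\tau\le(1-\delta)\gamma_0 .$$

*Then for large $\lambda$, uniformly in $\eta$,*

$$\max_{t\le \bar T/\eta}|\theta_t-\bar z(\eta t)|=O_\rho(1/\lambda).$$

**Remark 1.** The limit does not depend on $Q$. The orthographic retraction is of second order, so $V=-\mathrm{grad}(\mathcal L+\rho\gamma)+O(\rho^2)$. Algorithm 1 of Truong et al. has the same expansion when $\mathbf D_\theta=\mathbf I$ and its descent gradient is projected onto $\mathcal T_z$.

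**Above the threshold.** Where $0<\gamma<\tau$, put $\sigma=\gamma/\tau$ and $c=\sqrt{1-\sigma^2}$. For a unit normal $\nu$, define

$$\chi(z,\nu)=\sigma^2\langle S_\nu e,e\rangle-c^2K_z(\nu,\nu,\nu),\qquad G(z,\nu)=\sigma c^2S_\nu^2e-\frac{c^2\chi}{2\sigma}S_\nu e .$$

**Theorem 2.** *Fix $\tau>0$, $\delta\in(0,\frac12)$ and a smooth $f:\mathcal M\to\mathbb R$. Let $\rho$ be small and $\lambda$ large. If $\delta\le|b_0|/\tau\le1$ and $\sigma(z_t)\in[\delta,1-\delta]$ for all $t<T$, then, with $\nu_t=b_t/|b_t|$,*

$$f(z_T)-f(z_0)=\eta\lambda\rho^3\sum_{t<T}\Big(\langle\mathrm{grad}f(z_t),G(z_t,\nu_t)\rangle+O(\rho)\Big)+O_\rho(1/\lambda).$$

The velocity in the time $\eta t$ is therefore $\lambda\rho^3G$ to leading order. Since $|\langle S_\nu e,e\rangle|\le|S_\nu e|$,

$$\langle e,G\rangle\ \ge\ \frac{\sigma c^2}{2}\,|S_\nu e|\Big(|S_\nu e|-\frac{c^2}{\sigma^2}|K_z(\nu,\nu,\nu)|\Big).\tag{3}$$

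Suppose that $S_\nu e\neq0$ for every unit normal $\nu$ at $z_0$. Then (3) is positive just above the threshold for every penalty, and everywhere above it when $Q=0$. The iterate leaves a fixed neighborhood of $z_0$, going uphill, in time $\eta T=O_\rho(1/\lambda)$. So it converges uniformly to no continuous path, and the threshold of Theorem 1 is sharp as $\rho\to0$.

**Steps of order $1/\lambda$.** This is the usual step size for a penalty method. Here the leading term can be computed exactly in $\rho$.

**Theorem 3.** *Let $P=\frac12\mathrm{dist}^2$, $\mathcal L=\mathcal L\circ\pi$ and $\rho\le r_{\mathcal M}/3$. Fix $\alpha=\eta\lambda\in(0,1)$ and $\theta_0$ with $0<|y_0|\le\alpha\rho$. Put $a=\frac{\alpha\rho}{2-\alpha}$, $r=a+\rho$ and*

$$\mathbf M_\nu=(I-a^2S_\nu^2)^{-1}\Big[I-\frac{2\rho^2}{\eta\lambda}\,S_\nu^2\,(I-r^2S_\nu^2)^{-1}\Big].$$

*For large $\lambda$ and all $t\ge0$, with $\nu_t=y_t/|y_t|$,*

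$$z_{t+2}-z_t=-2\eta\,\mathbf M_{\nu_t}\,g(z_t)+O_\rho\Big(\eta\,\gamma(z_t)\big(\lambda^{-1}+(1-\alpha)^t\big)\Big).$$

The sharpness term of Remark 1 has disappeared. What remains is gradient descent with a preconditioner. That preconditioner is *negative* on every principal direction whose curvature $\kappa$ satisfies $2\rho^2\kappa^2\ge\eta\lambda$.

### 3.3 Mini-Batches

Now let step $t$ use $\mathcal L_{\xi_t}+\lambda P$ in both parts of (2), where the $\xi_t$ are i.i.d. on a finite set. Let $\Omega\subset\mathcal M$ be a compact set on which no $\Pi_z\nabla\mathcal L_\xi$ vanishes. Define

$$m_*(z)=\arg\min_{m\in\mathcal N_z}\mathbb E\,|\nabla\mathcal L_\xi(z)+m|,\qquad U_\xi=\frac{\nabla\mathcal L_\xi+m_*}{|\nabla\mathcal L_\xi+m_*|},\qquad \Gamma(z)=\mathbb E\big[S_{\Pi_z^\perp U_\xi}\Pi_z U_\xi\big].$$

**Theorem 4.** *Fix a smooth $f:\mathcal M\to\mathbb R$ and $\theta_0\in\Omega$. Let $\rho$ be small, $\lambda$ large, and $\eta$ any step size with $0<\tau\le\rho^2$. For every bounded stopping time $T$ such that $z_t\in\Omega$ for $t<T$,*

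$$\mathbb Ef(z_T)-f(z_0)=\eta\lambda\rho^2\,\mathbb E\sum_{t<T}\Big(\langle\mathrm{grad}f(z_t),\Gamma(z_t)\rangle+O(\rho)\Big)+O_\rho(1/\lambda).$$

Where $\Gamma\neq0$, the drift grows with $\lambda$ however small $\eta$ is.

## 4 Consequences for Orthogonality Constraints

On $\mathrm{St}(p,n)=\{\mathbf Z\in\mathbb R^{n\times p}:\mathbf Z^\top\mathbf Z=\mathbf I\}$ with $n\ge2$, take $P=\frac18\|\mathbf W^\top\mathbf W-\mathbf I\|_F^2$. This is the penalty of Truong et al., read in the Frobenius norm, with their weight equal to $\lambda/8$.

Unit normals have the form $\nu=\mathbf{ZA}$, with $\mathbf A$ symmetric and $\|\mathbf A\|_F=1$. We have

$$P(\mathbf Z+h\nu)=\tfrac12h^2+\tfrac12h^3\,\mathrm{tr}\mathbf A^3+\tfrac18h^4\,\mathrm{tr}\mathbf A^4,\qquad S_\nu v=-\Pi_{\mathbf Z}(v\mathbf A).$$

Hence $P$ is a penalty in our sense, and $|K(\nu,\nu,\nu)|=3|\mathrm{tr}\mathbf A^3|\le3$.

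### 4.1 Full Batches

Let $\omega$ be the $p$-th singular value of $(\mathbf I-\mathbf{ZZ}^\top)e$. It is positive for generic $e$ when $n\ge2p$. Since $|S_\nu e|\ge\|(\mathbf I-\mathbf{ZZ}^\top)e\mathbf A\|_F\ge\omega$, inequality (3) gives the following.

**Corollary 1.** *For the orthogonality penalty, $\langle e,G(\mathbf Z,\nu)\rangle>0$ for every $\nu$ whenever $1<\tau^2/\gamma^2<1+\omega/3$.*

For $p=1$ this window is exact, because $\omega=1$ and $G=\frac{c^2}{2\sigma}(\sigma^2-3c^2)e$. Beyond the window, the velocity points downhill and still diverges with $\lambda$.

### 4.2 Noise That RSAM Cannot Detect

Given any loss $\mathcal L$, add a zero-mean fluctuation of weight decay:

$$\mathcal L_\xi(\mathbf W)=\mathcal L(\mathbf W)+\xi\,\frac{\|\mathbf W\|_F^2-p}{2\sqrt p},\qquad \mathbb P(\xi=-1)=\tfrac23,\quad \mathbb P(\xi=2)=\tfrac13 .$$

Every $\mathcal L_\xi$ equals $\mathcal L$ on the manifold, so the RSAM iterates are unchanged.

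**Corollary 2.** *For these losses, $\Gamma$ is a strictly positive multiple of $g$ wherever $g\ne0$. On any compact $\Omega$ without critical points, penalized SAM as in Theorem 4 therefore has an uphill drift of order $\lambda\rho^2$.*

## 5 A Worked Example: The Sphere

Let $\mathcal M$ be the unit sphere, let $P=\frac12(|\theta|-1)^2$, and let $\mathcal L$ be scale invariant, as it is for weights followed by normalization. Here $S_\nu^2=I$, so $\mathbf M_\nu$ is a scalar.

**Corollary 3.** *In the setting of Theorem 3, suppose $\alpha(1-r^2)<2\rho^2$. There are $\kappa>0$ and $t_0$ such that, for large $\lambda$,*

$$\mathcal L(\theta_{t+2})-\mathcal L(\theta_t)\ge\kappa\eta\,\gamma(z_t)^2\qquad\text{for all }t\ge t_0 .$$

*If $\alpha(1-r^2)>2\rho^2$, the loss instead decreases by at least such an amount. In the first case, for $\mathcal L=\langle v,\theta\rangle/|\theta|$ with $v\ne0$, the sequence $z_t$ converges to the global maximizer unless $z_0$ is the minimizer.*

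Table 1 shows the mechanism. The iterate bounces across the valley, and each probe $\theta^*$ is displaced slightly uphill. The restoring force at the outer probe then pushes downhill, and the one at the inner probe pushes uphill. The inner probe is nearer the center of curvature, so its force is tilted more.

| $\eta\lambda$ | Step from outside | Step from inside | Sum | Two gradient descent steps |
|---|---|---|---|---|
| 0.5 | −0.830 | +0.253 | −0.577 | −1.0 |
| 0.1 | −0.533 | +0.733 | **+0.200** | −0.2 |

**Table 1:** Leading displacement in units of $g/\lambda$ for $\rho=0.3$, evaluated from formula (9).

The ascent also holds across the step sizes between the scalings of Theorems 2 and 3.

**Proposition 1.** *Let $C_0=\max(1,2\max\gamma)$, $\rho\le\rho_0(\mathcal L)$ and*

$$\frac{C_0}{\rho^3\lambda^2}\le\eta\le\frac{\rho^2}{2\lambda}.$$

*If $|y_0|=a$, with $a$ as in Theorem 3, then $\mathcal L(\theta_{t+2})-\mathcal L(\theta_t)\ge\frac{\rho^2}{2\lambda}\gamma(z_t)^2$ for all $t\ge0$.*

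## 6 Conclusion

Penalized SAM recovers RSAM with full batches and steps of order $\lambda^{-2}$, far below the usual scale $\lambda^{-1}$. With larger steps or mini-batches, curvature can dominate the loss and reverse the motion.

Our results concern large $\lambda$ and do not include momentum. We do not describe the passage through $\gamma=\tau$, and for $\eta\gg\lambda^{-2}$ we treat only the squared-distance penalty with $\mathcal L=\mathcal L\circ\pi$. We have run no training experiments, so we do not claim that these forces account for the particular curves reported by Truong et al.

## A Appendix

### A.1 All Proofs

We write $x^+=x_{t+1}$ and $\Delta x=x^+-x$, and we often drop the index $t$.

#### A.1.1 Two Lemmas

**Lemma 1.** *Let $v\in\mathcal T_z$ and $w\in\mathcal N_z$ have norm at most $\rho$, and put $w'=\Pi_z^\perp\nabla P(z+v+w)$. Then*

$$w'=w-\tfrac12\mathrm{II}(v,v)+\tfrac12K_z(w,w,\cdot)+O(\rho^3),\tag{4}$$

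$$-\Pi_z\nabla P(z+v+w)=S_{w'}v+S_w^2v+\mathcal B_z(v,w)+O(\rho^4),\tag{5}$$

*where $\mathcal B_z$ is a homogeneous cubic polynomial, odd in $w$ and smooth in $z$.*

*Proof.* Write $\varphi=\varphi_z$ and $z+v+w=z'+y'$, with $z'=R_z(v')$ and $y'\in\mathcal N_{z'}$. A vector $A$ is normal at $z'$ exactly when

$$-\Pi_zA=D\varphi(v')^\top\Pi_z^\perp A .$$

Apply this to $A=y'$, using $\varphi(v')=\frac12\mathrm{II}(v',v')+O(\rho^3)$. We obtain

$$v'=v+S_wv+O(\rho^3),\qquad y'=w+O(\rho^2),\qquad \Pi_z^\perp y'=w-\tfrac12\mathrm{II}(v,v)+O(\rho^3).$$

Since $\nabla^2Q$ vanishes along $\mathcal M$, the tensor $K$ vanishes whenever one argument is tangent. So $A=y'+\frac12K_{z'}(y',y',\cdot)$ is normal at $z'$. Taylor expansion of $\nabla Q$ at $z'$ gives

$$\nabla P(z+v+w)=A+\tfrac16\nabla^4Q(z)(w,w,w,\cdot)+O(\rho^4).$$

The normal part is (4). For the tangential part, $\Pi_z^\perp A=w'+O(\rho^3)$ gives

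$$-\Pi_zA=D\varphi(v')^\top w'+O(\rho^4)=S_{w'}v+S_w^2v+\tfrac12\langle D^3\varphi(0)(v,v,\cdot),w\rangle+O(\rho^4).$$

The $D^3\varphi$ and $\nabla^4Q$ terms are both odd in $w$, and together they form $\mathcal B_z$. ∎

For $b\in\mathcal N_z$, put

$$U(z,b)=\frac{g+b}{|g+b|},\qquad q(z,b)=\rho^{-1}\Pi_z^\perp\nabla P(z+\rho U).$$

**Lemma 2.** *While $\tau$, $\lambda|y|$ and $1/\gamma$ are bounded, we have $\theta^*=z+\rho U+O_\rho(1/\lambda)$ and $|\Delta\theta|+|\Delta z|=O_\rho(\tau/\lambda)$. Moreover,*

$$\Delta z=-\eta\lambda\big(\Pi_z\nabla P(z+\rho U)+O_\rho(1/\lambda)\big),\qquad \Delta b=-2\tau\big(q+O_\rho(1/\lambda)\big).$$

*The last formula also holds for $\Delta(\lambda y)$.*

*Proof.* We have $\nabla F(\theta)=g+b+O(1/\lambda)$, which gives the formula for $\theta^*$. Hence $\Delta\theta=-\eta\lambda\nabla P(z+\rho U)+O_\rho(\eta)$. Along this step, $D\pi=\Pi_z+O_\rho(1/\lambda)$. So $\Delta z=\Pi_z\Delta\theta+O_\rho(\eta)$ and $\Delta y=\Pi_z^\perp\Delta\theta+O_\rho(\eta)$. Finally, $\Pi^\perp\nabla\mathcal L$ changes by $O(|\Delta z|)$, and $\eta\lambda=2\tau/(\rho\lambda)$. ∎

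#### A.1.2 Proof of Theorem 1

We argue up to the first exit of $z_t$ from the set $\{\gamma\ge(1-\delta/2)\gamma_0\}$. On this set, $\tau/\gamma\le1-\delta/2$.

*Normal motion.* Put $z^*=R_z(\ell e)$ and $b_*(z)=\gamma\,\varphi_z(\ell e)/\ell$. Both are smooth in $z$, and $|b_*|\le\gamma$ for small $\rho$. Since $z+\rho U(z,b_*)=z^*\in\mathcal M$, the map $\Phi(b)=b-2\tau q(z,b)$ fixes $b_*$.

Let $B=3+1/\delta$ and $s=|g+b|$. Since $\nabla^2P(z+\rho U)=\Pi_z^\perp+O(\rho)$,

$$D_bq=s^{-1}(I-bb^\top/s^2)+O(\rho/\gamma),$$

with a constant depending only on $\mathcal M$ and $P$. On the ball $|b|\le B\gamma$, the first term is symmetric with eigenvalues in $[(1+B^2)^{-3/2}/\gamma,\ 1/\gamma]$. So for $\rho\le\rho_0(\mathcal M,P,\delta)$, we have $\|D\Phi\|\le1-\kappa\tau/\gamma$ on this ball, with $\kappa=\kappa(\delta)>0$.

Let $\varepsilon_t=|b_t-b_*(z_t)|/\gamma(z_t)$, so that $\varepsilon_0\le B-2$. While $\varepsilon_t\le B-1$, Lemma 2 gives

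$$\varepsilon_{t+1}\le(1-\kappa'\tau)\varepsilon_t+O_\rho(\tau/\lambda),\qquad \kappa'=\kappa/\max\gamma .$$

For large $\lambda$, induction shows that the bound $B-1$ persists and that

$$\hat\varepsilon_t:=\varepsilon_t+1/\lambda\le B(1-\kappa'\tau)^t+O_\rho(1/\lambda).\tag{6}$$

*Tangential motion.* Let $E_z=DR_z(\ell e)^\top$. This map is the identity on $\mathcal T_z$, vanishes on $\mathcal N_{z^*}$, and satisfies $V=-E_z\nabla\mathcal L(z^*)$. We have $\theta^*=z^*+O_\rho(\hat\varepsilon)$, and hence

$$\nabla P(\theta^*)=\Pi^\perp_{z^*}(\theta^*-z^*)+O_\rho(\hat\varepsilon^2).$$

Using $\lambda\hat\varepsilon\ge1$, we obtain

$$|\Delta\theta|=O_\rho(\eta\lambda\hat\varepsilon),\qquad E_z\Delta\theta=\eta V(z)+O_\rho(\eta\lambda\hat\varepsilon^2).$$

Set $\zeta=z+E_zy=z+O_\rho(1/\lambda)$. Then

$$\Delta\zeta=E_z\Delta\theta+(I-E_z)\Delta z+(\Delta E)\,y^+ .$$

The normal part of $\Delta z$ is $O(|\Delta z|^2)$, so the last two terms are $O_\rho(|\Delta\theta|/\lambda)$. Therefore $\Delta\zeta=\eta V(z)+O_\rho(\eta\lambda\hat\varepsilon^2)$. By (6),

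$$\sum_{t<\bar T/\eta}\eta\lambda\hat\varepsilon_t^2=O_\rho(\eta\lambda/\tau+1/\lambda)=O_\rho(1/\lambda).$$

Thus $z_t=z_0+\eta\sum_{j<t}V(z_j)+O_\rho(1/\lambda)$. The points $\bar z(\eta t)$ satisfy the same relation with error $O_\rho(\eta)$. The discrete Grönwall inequality gives the claimed bound, which also excludes an exit for large $\lambda$. ∎

#### A.1.3 Proof of Theorem 2

Take $\lambda$ large enough that every one-step error of size $O_\rho(1/\lambda)$ below is at most $\rho^4$. Write $\beta=b/\tau=h\nu$ with $h=|\beta|$, and put $s=\sqrt{\sigma^2+h^2}$. Then $U=(\sigma e+\beta)/s$. Lemma 2 and (4) give

$$\beta^+=-\Lambda_\sigma(h)\,\nu+\frac{\rho}{s^2}\big(\sigma^2\mathrm{II}(e,e)-K(\beta,\beta,\cdot)\big)+O(\rho^2),\qquad \Lambda_\sigma(h)=\frac{2h}{\sqrt{\sigma^2+h^2}}-h.\tag{7}$$

*Step 1: the unperturbed amplitude.* Let $h_{\max}=\sqrt{4-\sigma^2}$. The function $\Lambda_\sigma$ is positive on $(0,h_{\max})$. The function $\Lambda_\sigma(h)+h$ is increasing, equals $2c$ at $c$, and equals $h_{\max}$ at $h_{\max}$. Also, $\Lambda_\sigma(h)-h$ has the sign of $c-h$. Hence $\Lambda_\sigma$ maps $(0,h_{\max})$ into itself, and

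$$|\Lambda_\sigma(h)-c|<|h-c|\qquad\text{for }h\ne c .$$

An orbit starting in $[\delta,1]$ never exceeds $\max(1,2c)<h_{\max}$. Its distance to $c$ is monotone, so any nonzero limit point equals $c$. It cannot converge to $0$, because $\Lambda_\sigma(h)>h$ near $0$. So it converges to $c$. By Dini's theorem, the convergence is uniform over $\sigma\in[\delta,1-\delta]$ and $h_0\in[\delta,1]$.

*Step 2: the true amplitude.* We have $\Lambda_\sigma'(c)=2\sigma^2-1$. So there are $\varepsilon_0>0$ and $\mu_0<1$, depending on $\delta$, such that $|\Lambda'_\sigma|\le\mu_0$ and $\Lambda_\sigma\ge c/2$ on $|h-c|\le\varepsilon_0$.

By Step 1, all unperturbed orbits are within $\varepsilon_0/2$ of $c$ after a fixed number of steps. By compactness, they are bounded away from $0$ until then. For small $\rho$, (7) shows that the true amplitude follows them with error $O(\rho)$ during those steps.

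Afterwards, $d=h-c$ satisfies $|d^+|\le\mu_0|d|+O(\rho)$. Thus $d=O(\rho)$ after $O(\log(1/\rho))$ steps. From then on, (7) gives

$$\nu^+=-\nu+O(\rho),\qquad d^+=(2\sigma^2-1)d-\rho\chi+O(\rho^2).$$

Since $\chi$ is odd in $\nu$, we have $\chi^+=-\chi+O(\rho)$. So $\tilde d=d-\rho\chi/(2\sigma^2)$ satisfies $\tilde d^+=(2\sigma^2-1)\tilde d+O(\rho^2)$. After another $O(\log(1/\rho))$ steps, $\tilde d=O(\rho^2)$. Using $s=1+cd+O(d^2)$, we conclude that

$$\frac\sigma s=\sigma-\frac{\rho c\chi}{2\sigma}+O(\rho^2),\qquad q=c\nu+O(\rho).\tag{8}$$

The initial steps contribute $O_\rho(1/\lambda)$ to each side of the theorem, so we discard them.

*Step 3: averaging.* Apply (5) with $v=\rho\sigma e/s$, $w=\rho\beta/s$ and $w'=\rho q$. By Lemma 2 and (8),

$$\frac{\Delta z}{\eta\lambda}=\rho^3G+\rho^2\sigma S_qe+\rho^3\mathcal B(\sigma e,c\nu)+O(\rho^4).$$

Define the corrector

$$H=\tfrac12\eta\lambda\big[\rho^2\sigma S_\beta e+\rho^3\mathcal B(\sigma e,c\nu)\big]=O_\rho(1/\lambda).$$

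We have $\Delta\beta=-2q+O(\rho^4)$ and $\nu^+=-\nu+O(\rho)$, and $\mathcal B$ is odd in its second argument. So $\Delta H$ cancels the two middle terms, leaving

$$\Delta(z+H)=\eta\lambda\rho^3\big(G+O(\rho)\big).$$

Now expand $f\circ\pi$ along $z_t+H_t$. Its gradient there is $\mathrm{grad}f(z_t)+O_\rho(1/\lambda)$, and each quadratic remainder is $\eta\lambda\,O_\rho(1/\lambda)$. Summing over $t$ proves the theorem. ∎

#### A.1.4 Proofs of Theorem 3 and Corollary 3

Put $\epsilon=1/\lambda$ and $\theta=z+h\nu$ with $h=|y|$. The update is

$$\theta^*=\theta+\rho\frac{h\nu+\epsilon\nabla\mathcal L(\theta)}{|h\nu+\epsilon\nabla\mathcal L(\theta)|},\qquad \theta^+=\theta-\alpha\big(\theta^*-\pi(\theta^*)\big)-\alpha\epsilon\nabla\mathcal L(\theta^*).$$

At $\epsilon=0$, it sends $(z,\nu,h)$ to $(z,-\nu,\alpha\rho-(1-\alpha)h)$. Choose $0<h_-<\min(|y_0|,\alpha^2\rho)$. The interval $[h_-,\alpha\rho]$ is mapped into its interior, and all probes lie within $2\rho$ of $\mathcal M$. So for small $\epsilon$ this compact shell is invariant, and

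$$|h_t-a|\le\rho(1-\alpha)^t+O_\rho(\epsilon),\qquad \nu^+=-\nu+O_\rho(\epsilon).$$

Write $S=S_\nu$. By (1), $\nabla\mathcal L(z+h\nu)=(I-hS)^{-1}g$, which is tangent and of size $O(\gamma)$. It follows that $\nabla\mathcal L(\theta^*)=(I-(h+\rho)S)^{-1}g+O_\rho(\epsilon\gamma)$. The update is smooth in the two small vectors $\epsilon\nabla\mathcal L(\theta)$ and $\epsilon\nabla\mathcal L(\theta^*)$. Hence

$$\Delta z=\epsilon A(z,\nu,h)g+O_\rho(\epsilon^2\gamma)$$

for a smooth operator $A$.

We compute $A$ at $h=a$. To first order, the probe is displaced from $z+r\nu$ by $(\epsilon\rho/a)(I-aS)^{-1}g$. On tangent vectors, (1) gives $\nabla^2P(z+r\nu)=-rS(I-rS)^{-1}$. Since $\alpha r=2a$, the new iterate is displaced from $z-a\nu$ by

$$\epsilon(I-rS)^{-1}\big[2\rho S(I-aS)^{-1}-\alpha I\big]g .$$

Applying $D\pi(z-a\nu)=(I+aS)^{-1}\Pi_z$ gives

$$A(z,\nu,a)=(I-a^2S^2)^{-1}(I-rS)^{-1}\big[(2\rho+\alpha a)S-\alpha I\big].\tag{9}$$

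The next step replaces $S$ by $-S+O_\rho(\epsilon)$ and changes $g$ by $O_\rho(\epsilon\gamma)$. The identity $r(2\rho+\alpha a)=2\rho^2+\alpha r^2$ gives

$$A(z,\nu,a)+A(z,-\nu,a)=-2\alpha\mathbf M_\nu .$$

This proves Theorem 3.

On the sphere, $\mathbf M_\nu=MI$ for a constant $M$ with the sign of $\alpha(1-r^2)-2\rho^2$. Therefore

$$\mathcal L(\theta_{t+2})-\mathcal L(\theta_t)=\eta\gamma(z_t)^2\big[-2M+O_\rho(\lambda^{-1}+(1-\alpha)^t)\big],$$

which gives both monotonicity claims. Since $\mathcal L$ is bounded, $\gamma(z_t)\to0$. Since $\gamma^+\ge(1-O_\rho(\epsilon))\gamma$, a noncritical start never reaches a critical point in finite time. The loss $\langle v,z\rangle$ has only two critical points, and monotone increase excludes convergence to the minimizer. ∎

#### A.1.5 Proofs of Theorem 4 and Corollary 2

Let $m=\lambda y$, $\Psi(z,m)=\mathbb E|\nabla\mathcal L_\xi(z)+m|$ and $U_\xi(m)=(\nabla\mathcal L_\xi+m)/|\nabla\mathcal L_\xi+m|$. The function $\Psi$ is coercive in $m\in\mathcal N_z$, and

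$$\nabla_m\Psi=\mathbb E\,\Pi_z^\perp U_\xi(m),\qquad \nabla_m^2\Psi\succeq\mathbb E\,\frac{|\Pi_z\nabla\mathcal L_\xi|^2}{|\nabla\mathcal L_\xi+m|^3}\,I .$$

So $\Psi$ is uniformly strongly convex on bounded sets, and $m_*$ is unique and smooth near $\Omega$.

Choose $B\ge1$ such that $\langle m,U_\xi(m)\rangle\ge|m|/2$ for all $\xi$, all $z\in\Omega$ and all $|m|\ge B$. While $|m|\le B+1$, Lemma 2 and (4), applied to $\mathcal L_\xi$, give

$$\Delta m=-2\tau\big(\Pi_z^\perp U_\xi(m)+O(\rho)\big).$$

For small $\rho$, this step has length at most $1$, and it decreases $|m|$ when $|m|\ge B$. Hence $|m_t|\le B+1$ for all $t\le T$.

Put $D_t=|m_t-m_*(z_t)|^2$, and let $\mathbb E_t$ denote expectation given the past. Strong convexity, the bound $\Delta m_*=O_\rho(\tau/\lambda)$ and $\tau\le\rho^2$ give, for some $\kappa>0$,

$$\mathbb E_tD_{t+1}\le(1-2\kappa\tau)D_t+O(\tau\rho\sqrt{D_t}+\tau^2)\le(1-\kappa\tau)D_t+O(\tau\rho^2).$$

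Summing up to the stopping time gives $\mathbb E\sum_{t<T}D_t=O(1/\tau+\rho^2\,\mathbb ET)$. Since $\sqrt D\le\rho+D/\rho$,

$$\mathbb E\sum_{t<T}\sqrt{D_t}=O\big(1/(\tau\rho)+\rho\,\mathbb ET\big).$$

By Lemmas 1 and 2, $\Delta z=\eta\lambda\rho^2\big(S_{\Pi^\perp U_\xi(m)}\Pi U_\xi(m)+O(\rho)\big)$. Therefore

$$\mathbb E_t\Delta f=\eta\lambda\rho^2\big(\langle\mathrm{grad}f,\Gamma\rangle+O(\rho+\sqrt{D_t})\big).$$

Summing, and using $\eta\lambda\rho/\tau=2/\lambda$, proves Theorem 4.

For Corollary 2, let $\nu=\mathbf Z/\sqrt p$. Then $S_\nu=-I/\sqrt p$ and $\nabla\mathcal L_\xi=\nabla\mathcal L+\xi\nu$. Put

$$c_\xi=\frac{\mu+\xi}{\sqrt{\gamma^2+(\mu+\xi)^2}},$$

and choose $\mu$ so that $\mathbb Ec_\xi=0$. The first-order condition shows that $m_*=-\Pi^\perp\nabla\mathcal L+\mu\nu$. So $U_\xi=\sqrt{1-c_\xi^2}\,e+c_\xi\nu$.

Since $c_{-1}<c_2<1$ and $\mathbb Ec_\xi=0$, we have $c_{-1}=-x$ and $c_2=2x$ for some $x\in(0,\frac12)$. Thus

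$$\Gamma=-\frac{1}{\sqrt p}\,\mathbb E\Big[c_\xi\sqrt{1-c_\xi^2}\Big]e=\frac{2x}{3\sqrt p}\Big(\sqrt{1-x^2}-\sqrt{1-4x^2}\Big)e .$$

The coefficient is positive and continuous, so it is bounded below on $\Omega$. Now apply Theorem 4 with $f=\mathcal L$. ∎

#### A.1.6 Proof of Proposition 1

Put $\epsilon=1/\lambda$, $\alpha=\eta\lambda$ and $\vartheta=\epsilon\gamma/a$. The hypotheses give

$$\alpha\le\rho^2/2,\qquad a\le\rho^3,\qquad \epsilon/\alpha\le\rho^3,\qquad \vartheta\le\rho^2 .$$

Write $\theta=(1+\varsigma h)z$, with $\varsigma=\pm1$ and $h=a(1+d)$. Assume inductively that $|d|\le\rho$. The probe is

$$\theta^*=\big(1+\varsigma(h+\rho\cos\phi)\big)z+\rho\sin\phi\;e,\qquad \tan\phi=\frac{\vartheta}{(1+d)(1+\varsigma h)} .$$

So $\phi=\vartheta(1-d+O(\rho^2))$, and the angle between $\theta^*$ and $z$ is $\rho\phi(1+O(\rho))$. From $\nabla P(\theta^*)=\theta^*-\theta^*/|\theta^*|$ we get

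$$\langle\nabla P(\theta^*),z\rangle=\varsigma(h+\rho)-\tfrac12\varsigma\rho\phi^2\big(1-\varsigma\rho+O(\rho^2)\big),$$

$$\Pi_z\nabla P(\theta^*)=\rho\phi\big(\varsigma\rho-\rho^2+O(\rho^3)\big)e .$$

Since $\rho\vartheta=O(\rho^3\gamma)$, we have $\nabla\mathcal L(\theta^*)=g+O(\rho\gamma)$. This gradient is orthogonal to $\theta^*$, so $\epsilon\langle\nabla\mathcal L(\theta^*),z\rangle=O(a\rho\vartheta^2)$. The tangential step has length $O(\alpha\rho^2\vartheta)$, so it changes $|\theta^+|$ by $O(\alpha^2\rho^4\vartheta^2)$.

Using $\alpha\rho=(2-\alpha)a$, we find that $\varsigma^+=-\varsigma$ and

$$d^+=-(1-\alpha)d-\vartheta^2\big(1-2d-\varsigma\rho+O(\rho^2)\big),$$

$$\Delta z=\epsilon\big(-2\varsigma\rho+2\rho^2+2\varsigma\rho d-\alpha\big)g+O(\epsilon\rho^3\gamma).\tag{10}$$

By (10), $\vartheta^+=\vartheta(1+O(\epsilon))$. Hence $\tilde d=d+\vartheta^2/2$ satisfies

$$|\tilde d^+|\le(1-2\vartheta^2)|\tilde d|+\vartheta^2\big(\rho+O(\rho^2)\big).$$

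Since $d_0=0$, this gives $|d_t|\le\rho/2+O(\rho^2)$ for all $t$, which closes the induction.

Now add two consecutive instances of (10). The terms $-2\varsigma\rho$ cancel, and each term $2\varsigma\rho d$ is at least $-\rho^2-O(\rho^3)$. For small $\rho$,

$$\mathcal L(\theta_{t+2})-\mathcal L(\theta_t)\ge2\epsilon\big(\rho^2-\alpha-O(\rho^3)\big)\gamma(z_t)^2\ge\frac{\rho^2}{2\lambda}\gamma(z_t)^2 .\qquad∎$$
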